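# Slower Fading Can Reduce the Capacity of Fading Channels without Channel Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang conjectured that the information rate of the Gauss–Markov Rayleigh fading channel without side information never decreases with the coherence coefficient $\alpha$. We show that, under an average-power constraint, even the capacity is not monotone in $\alpha$. For $\alpha,\beta\in(0,1)$, the stationary channel with coefficient $\alpha$ has at least the capacity of the one with coefficient $\beta$ at every signal to noise ratio (SNR) if and only if $\beta$ is a positive integer power of $\alpha$. For independent blocks of any fixed length $N\ge2$, the conjectured order of any two coefficients in $(0,1)$ is reversed at all sufficiently low SNR. These results follow from low-SNR formulas for the exponent of the capacity gained from fading memory. We find its leading term for every nonsingular, nondiagonal block correlation matrix and every smooth, positive, nonconstant spectrum. For Gauss–Markov fading we also find the next term, which oscillates. The violations of monotonicity are asymptotic and very small.

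## I. Introduction

Shannon's theory [1] compares channels by their capacity. For the additive white Gaussian noise channel the comparison is simple: the capacity is $\ln(1+\rho)$ nats per symbol at SNR $\rho$, and less noise is always better.

A wireless channel has a second basic parameter, the speed at which it varies. Consider the discrete-time fading channel
$$Y_i=G_iX_i+Z_i, \tag{1}$$
where $X_i,Y_i,G_i,Z_i$ are the input, output, channel gain and noise. If the receiver has perfect channel side information (CSI) and the fading is ergodic, the capacity is $E\ln(1+\rho|G_i|^2)$ whatever the speed. Without CSI the receiver must learn the gains, and it is natural to expect that slower fading is always better.

Yang [2] made this expectation precise for Gauss–Markov fading with coherence coefficient $\alpha$. He split the information obtained by the receiver into a user part and a channel part, and proved that the channel part is non-increasing in $\alpha$. He conjectured that the user part is non-decreasing in $\alpha$ for every input distribution and SNR. This would imply that the capacity is non-decreasing in $\alpha$.

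Several results point in that direction. At high SNR the capacity is $\ln\ln\rho-\ln(1-\alpha^2)$ plus an absolute constant and a vanishing term [3]. At low SNR with a fixed peak-to-average ratio, it is asymptotically $\rho^2$ times an increasing function of $\alpha$ [4]. The block fading capacity tends to the perfect-CSI capacity as the coherence time grows [5], and the capacity of the Gilbert–Elliott channel increases with its memory [6]. Slow fading is known to hurt at finite codeword length, through a loss of diversity [7], but capacity allows arbitrarily long codewords.

With only an average-power constraint, the capacity at low SNR is $\rho+o(\rho)$, and it is approached by rare strong pulses called flashes [8]. For independent and identically distributed (i.i.d.) fading the optimal input is discrete, and was found numerically to be on-off at low SNR [9]. The on-off rate and the $o(\rho)$ term are analyzed in [10]–[12], and [10] also treats block fading whose coherence time grows as the SNR falls. These results do not determine how much a fixed fading correlation adds to the capacity.

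In this paper we determine the exponent of that gain. It is attained by sending a small fraction of the flashes in pairs. The best correlation within a pair is about $3/\ln\ln(1/\rho)$, and a stronger one is worse. Gauss–Markov fading offers only the correlations $\alpha,\alpha^2,\alpha^3,\dots$, so its capacity rises and falls as these pass the best value. This disproves the conjecture and identifies exactly which pairs of coefficients in $(0,1)$ are ordered at every SNR.

Our converse uses the duality bound, as developed for fading channels in [3]. Its auxiliary output distribution is a polymer model in the sense of statistical mechanics [13, Ch. 5].

Section II gives the model and definitions. Section III presents and discusses the theorems, and Section IV concludes. The longer proofs are in the appendices.

## II. Model and Definition

All Gaussian variables are complex and circularly symmetric, and information is in nats. In (1), the sequences $\{X_i\}$, $\{G_i\}$ and $\{Z_i\}$ are independent. The noise is i.i.d. Gaussian with unit variance. The gains are jointly Gaussian with covariance $K_{ij}=E[G_iG_j^*]$ and $K_{ii}=1$. We write $r_{ij}=|K_{ij}|$.

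For $\mathbf X=(X_1,\dots,X_N)$ and $\mathbf Y=(Y_1,\dots,Y_N)$, let
$$C_N=\frac1N\sup I(\mathbf X;\mathbf Y),$$
where the supremum is over inputs with $E|X_i|^2\le\rho$ for all $i$. A *block channel* has a fixed length $N$ and independent fading across blocks, and its capacity is $C=C_N$. A *stationary channel* has stationary gains, and its capacity is $C=\lim_N C_N$, as in [2]. The capacity under i.i.d. fading is $C_{\rm iid}=C_1$.

If the indices are partitioned into groups $\mathcal G$ that carry independent inputs, the chain rule gives
$$I(\mathbf X;\mathbf Y)\ge\sum_{\mathcal G} I(\mathbf X_{\mathcal G};\mathbf Y_{\mathcal G}). \tag{2}$$
Hence in the stationary case the limit exists and equals $\sup_N C_N$.

We call a block or stationary channel *admissible* if $K\ne I$ and
$$K\succeq vI\ \text{ for some } v\in(0,1),\qquad \sigma_\epsilon:=\sup_i\sum_{j\ne i}r_{ij}^{\,\epsilon}<\infty\ \text{ for all }\epsilon>0. \tag{3}$$
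This covers every nonsingular, nondiagonal block correlation matrix and every positive, nonconstant, infinitely differentiable spectral density on the circle. It implies $r_{ij}\le1-v$ for $i\ne j$.

The Gauss–Markov model is
$$G_i=\alpha G_{i-1}+\sqrt{1-\alpha^2}\,W_i,$$
with i.i.d. unit-variance Gaussian $W_i$, so that $K_{ij}=\alpha^{|i-j|}$. For $0<\alpha<1$ it is admissible with $v=(1-\alpha)/(1+\alpha)$. Its block and stationary capacities are denoted by $C_N(\alpha,\rho)$ and $C(\alpha,\rho)$.

All asymptotics are for $\rho\to0$. Define $L$ and $B$ by
$$Le^L=\ln(1/\rho),\qquad B=e^L.$$
Thus $\rho=e^{-LB}$ and $L\sim\ln\ln(1/\rho)$. Finally, let
$$\varphi(x)=\ln\frac{\sinh x}{x^3},\qquad \Lambda(r)=\ln\frac{\sinh (Lr)}{r^3}=3\ln L+\varphi(Lr).$$
We have $x\varphi'(x)=x\coth x-3$. So $\varphi$ decreases strictly up to the root $x_*\approx2.985$ of $x\coth x=3$ and increases strictly after it. It tends to infinity at $0$ and at $\infty$.

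## III. Results and Discussions

**Theorem 1**: For every admissible channel,
$$C-C_{\rm iid}=\rho\exp\{-(1+o(1))\,B\Lambda^*\},\qquad \Lambda^*=\min_{i\ne j,\ r_{ij}>0}\Lambda(r_{ij}).$$

**Proof**: See Appendix IV, which uses the lemmas of Appendices I–III. $\square$

The formula has an informal explanation. The optimal input for i.i.d. fading sends flashes of energy about $B$. Suppose that two positions with correlation $r$ flash together with probability about $\rho e^{-B\lambda}$. Each such pair saves about $-\ln(1-r^2)\approx r^2$ nats of channel information.

However, the pair cannot deliver more than its self-information $B(L+\lambda)$, so received energy above that level is wasted. Correlation makes large received energies more likely. For small $r$ the mean waste is about $e^{-\lambda}\sinh(Lr)/r$, and the saving exceeds it when $\lambda>\Lambda(r)$. A strongly correlated pair saves more each time it is used, but it must be used far less often.

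**Corollary**: For an admissible block channel whose smallest nonzero correlation is $r_{\min}$,
$$C-C_{\rm iid}=\rho^{\,1+r_{\min}+o(1)}.$$
In particular, for $N\ge2$ and $0<\beta<\alpha<1$,
$$C_N(\beta,\rho)>C_N(\alpha,\rho)\quad\text{for all sufficiently small }\rho. \tag{4}$$

**Proof**: There are finitely many correlations, and $\Lambda(r)/L\to r$ for each fixed $r>0$. For the Gauss–Markov block, $r_{\min}=\alpha^{N-1}$. $\square$

By (4), an input sufficiently close to optimal for $\beta$ has a smaller mutual information at $\alpha$. So the conjecture of [2] fails for every $N\ge2$ and every two distinct coefficients in $(0,1)$.

In the stationary channel the transmitter can weaken the correlation by moving the flashes apart. The leading term in Theorem 1 is then $3B\ln L$ for every $\alpha$, and we need the next term.

**Theorem 2**: Uniformly for $\alpha$ in compact subsets of $(0,1)$,
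$$C(\alpha,\rho)-C_{\rm iid}=\rho\exp\{-B\,[\,3\ln L+\Phi_\alpha(L)+o(1)\,]\},$$
where
$$\Phi_\alpha(L)=\min_{k\in\mathbb Z}\varphi(L\alpha^k).$$

**Proof**: See Appendix V. $\square$

The function $\Phi_\alpha$ is periodic in $\ln L$ with period $\ln(1/\alpha)$. It takes its least value $\varphi(x_*)$ exactly when some power of $\alpha$ equals $x_*/L$. This gives the complete ordering of the channels.

**Theorem 3**: For $\alpha,\beta\in(0,1)$ the following are equivalent.

(a) $\beta=\alpha^k$ for a positive integer $k$.

(b) $C(\alpha,\rho)\ge C(\beta,\rho)$ for all $\rho>0$.

(c) $C(\alpha,\rho)\ge C(\beta,\rho)$ for all sufficiently small $\rho$.

**Proof**: Assume (a). Each residue class of indices modulo $k$ sees Gauss–Markov fading with coefficient $\beta$. By (2), $C_{kN}(\alpha,\rho)\ge C_N(\beta,\rho)$, which gives (b). This is the usual interleaving argument. Clearly (b) implies (c).

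Now suppose that $\kappa=\ln\beta/\ln\alpha$ is not an integer, and let $2\delta>0$ be its distance to the integers. Of any two consecutive multiples of $\kappa$, at least one has distance $\ge\delta$ from the integers. Let $m\to\infty$ along integers for which $m\kappa$ has this property, and choose $\rho$ so that $L=x_*\beta^{-m}$. Then $\Phi_\beta(L)=\varphi(x_*)$, whereas
$$\Phi_\alpha(L)=\min_k\varphi(x_*\alpha^{k-m\kappa})\ge\min_\pm\varphi(x_*\alpha^{\pm\delta})>\varphi(x_*).$$
By Theorem 2,
$$\frac{C(\beta,\rho)-C_{\rm iid}}{C(\alpha,\rho)-C_{\rm iid}}\to\infty$$
along this sequence, so (c) fails. $\square$

Thus a slower channel is at least as good at every SNR only when interleaving turns it into the faster one. If neither coefficient is an integer power of the other, the capacities change order infinitely often as $\rho\to0$. This happens, for example, for $0.9$ and $0.8$.

Monotonicity also fails at every sufficiently low SNR, and on every interval of coefficients.

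**Theorem 4**: Let $0<\alpha_-<\alpha_+<1$. There is $c>0$ such that, for all sufficiently small $\rho$, the interval $[\alpha_-,\alpha_+]$ contains points $\alpha_1<\dots<\alpha_n$ with $n\ge c\ln L$ and
$$C(\alpha_1,\rho)>C(\alpha_2,\rho)<C(\alpha_3,\rho)>\cdots.$$

**Proof**: As $\alpha$ runs over the interval, $t=\ln(L/x_*)/\ln(1/\alpha)$ increases over a range whose length is of order $\ln L$. If $t$ is an integer, then $\Phi_\alpha(L)=\varphi(x_*)$. If $t-\frac12$ is an integer, then $\Phi_\alpha(L)\ge\min_\pm\varphi(x_*\alpha_+^{\pm1/2})>\varphi(x_*)$. Apply Theorem 2 at these points. $\square$

These results have three limits. First, $L$ grows only like $\ln\ln(1/\rho)$, the capacity differences are $o(\rho)$, and we make no claim about practical SNR values. Second, the inputs we construct are dependent, so the results say nothing about monotonicity for i.i.d. inputs. Third, (3) excludes singular correlation matrices and bandlimited spectra.

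## IV. Conclusions

Fading memory lowers the cost of learning the channel, but it also makes the received energy more variable. Under an average-power constraint at low SNR, the second effect can decide the comparison between two channels, even with optimal inputs and arbitrarily long codewords. The gain from memory is governed by the correlation that minimizes $\sinh(Lr)/r^3$. For Gauss–Markov fading the capacity therefore oscillates in $\alpha$, and the only comparisons within $(0,1)$ that hold at every SNR are those given by interleaving.

## Appendix I

This appendix treats i.i.d. fading. The gain from memory is so small that we need the exact optimality of an on-off input, with bounds on the slack in the Kuhn–Tucker condition of [9]. We prove both. In all appendices, $\rho$ is sufficiently small.

We use the duality bound: for every output density $Q$,
$$I(\mathbf X;\mathbf Y)\le E\,D(P_{\mathbf Y|\mathbf X}\|Q), \tag{5}$$
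with equality when $Q$ is the true output density.

Let $\gamma_s$ be the Gaussian density with variance $s$. An input $x$ produces $\gamma_s$ with $s=1+|x|^2$. Put
$$z(s)=L(s/B-1),\qquad M=2+\ln(1/v),$$
and call $s$ *active* if $|z(s)|\le M$.

**Lemma 1**: There are $S=S(\rho)$ with $z(S)\to0$ and $\eta\in(0,1)$ with the following properties. Let $p=\rho/(S-1)$ and $q=(1-p)\gamma_1+p\gamma_S$. The input that equals $\sqrt{S-1}$ with probability $p$, and $0$ otherwise, achieves $C_{\rm iid}$. For $s\ge1$,
$$D(\gamma_s\|q)=C_{\rm iid}+(1-\eta)(s-1-\rho)+d(s), \tag{6}$$
where

(i) $d(s)\le0$;

(ii) $d(s)=1+z(s)-e^{z(s)}+o(1)$ uniformly over active $s$;

(iii) $d(s)\le\ln\dfrac{1+v(s-1)}{s}$ if $s$ is not active.

**Proof**: At first let $S$ be arbitrary with $|z(S)|\le1$. Define $b=1-1/S$ and $T$ by $e^{-bT}=p/((1-p)S)$. Then $T=LB+O(L)$ and
$$q(y)=(1-p)\gamma_1(y)\big(1+e^{b(|y|^2-T)}\big).$$
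Hence $D(\gamma_s\|q)=s-1-\ln s-\ln(1-p)-H(s)$, where, for a unit exponential variable $U$,
$$H(s)=E\ln\big(1+e^{b(sU-T)}\big)=\ln(1+e^{-bT})+b\int_0^\infty\frac{e^{-u/s}}{1+e^{b(T-u)}}\,du .$$
The first expression shows that $H$ is increasing and convex, and that $0\le H(1)\le e^{-bT}/(1-b)\to0$.

The factor $1/(1+e^{b(T-u)})$ differs from the indicator of $u>T$ by at most $e^{-b|u-T|}$. For $j=0,1,2$ we have $|\partial_s^je^{-u/s}|\le s^{-j}(1+u/s)^2e^{-u/s}$. For active $s$ we have $T/s=L-z(s)+o(1)$, and therefore
$$H^{(j)}(s)=b\,\partial_s^j\big(se^{-T/s}\big)+O(L^2B^{-j-1}).$$
Since $\partial_z=(B/L)\partial_s$, each of $H$, $\partial_zH$ and $\partial_z^2H$ tends to $e^z$, uniformly in $|z|\le M$ and in $S$.

Define
$$\eta=\frac{\ln S+H(S)-H(1)}{S-1},\qquad d(s)=\eta(s-1)-\ln s-H(s)+H(1).$$
Then $d(1)=d(S)=0$ and $\eta B/L\to1$. Consequently $\partial_zd\to1-e^z$ and $\partial_z^2d\to-e^z$ uniformly.

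The value of $\partial_zd$ at $s=S$ is continuous in $S$ and equals $1-e^{z(S)}+o(1)$. By the intermediate value theorem we can choose $S$ with $d'(S)=0$, and then $z(S)\to0$. Integration gives (ii), and concavity gives (i) for active $s$. Also $\eta(S-1)=L+1+o(1)$.

For (iii), let $s_\pm=B(1\pm M/L)$. We have
$$\eta(s_--1)=L+\ln v-1+o(1)<\ln(1+v(s_--1)).$$
By concavity of the logarithm, $\eta(s-1)\le\ln(1+v(s-1))$ on $[1,s_-]$. Since $H$ is increasing, (iii) holds there.

Next, $\tilde d(s)=d(s)+\ln(s/S)$ is concave and vanishes at $S$, and
$$\tilde d(s_+)\to1+M-e^M<2-M=\ln v.$$
So $d(s)\le\tilde d(s)\le\ln v$ for $s\ge s_+$. This completes (iii), and with it (i).

Finally, $D(\gamma_s\|q)=c_0+(1-\eta)(s-1)+d(s)$ with $c_0$ independent of $s$. By (5) and (i), $C_{\rm iid}\le c_0+(1-\eta)\rho$. The on-off input attains this bound, because its output density is $q$ and $d(1)=d(S)=0$. This proves (6). $\square$

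Below we use the posterior probability of a flash,
$$f(y)=\frac{p\gamma_S(y)}{q(y)}=\frac1{1+e^{b(T-|y|^2)}}. \tag{7}$$
It satisfies $0\le f\le1$ and $E_qf=p\le\rho$.

## Appendix II

Fix the inputs at two positions with fading correlation $r\in(0,1-v]$, and suppose that the output variances $s_1,s_2$ are active. Write $z_i=z(s_i)$, and define
$$\theta_\lambda=e^{B(L-\lambda)},\qquad J(\lambda)=E\ln\big(1+\theta_\lambda f(Y_1)f(Y_2)\big).$$
The symbol $\asymp$ denotes equality up to positive factors bounded above and below in terms of $v$.

**Lemma 2**: Uniformly in $r,s_1,s_2$ and $\lambda$, the following hold.

(i) If $\ln L\le\lambda\le(1-v/2)L$, then
$$J(\lambda)\asymp r^2\exp\frac{\Lambda(r)-\lambda}{1+r}.$$

(ii) Fix $R>1$. If $1/R\le Lr\le R$ and $\ln L\le\lambda\le4\ln L$, then
$$\big|\ln (J(\lambda)/r^2)-\Lambda(r)+\lambda\big|\le|z_1|+|z_2|+o(1).$$

**Proof**: The correlation coefficient of the outputs has modulus $\tilde r=r(1-O(1/B))$. Since $|r\Lambda'(r)|\le L+3$ and $r\Lambda(r)=O(L)$, replacing $r$ by $\tilde r$ changes the claimed estimates of $J$ by factors $1+o(1)$. So in this proof we let $r$ denote the output correlation.

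*Reduction to a tail integral.* Put $U_i=|Y_i|^2/s_i$ and
$$V=\min(U_1,L)+\min(U_2,L)-L,\qquad \Psi(\lambda)=B\,E(V-\lambda)^+ .$$
For $U\ge0$ and $|z|<L$ we have $|(L-(1+z/L)U)^+-(L-U)^+|\le|z|$. Together with (7), this gives
$$|\ln f(Y_i)+B(L-U_i)^+|\le B|z_i|+O(L).$$
Now use $t^+\le\ln(1+e^t)\le(t+B/L)^++e^{-B/L}$. With $\zeta=|z_1|+|z_2|+2/L$, we obtain
$$\Psi(\lambda+\zeta)\le J(\lambda)\le\Psi(\lambda-\zeta)+e^{-B/L}. \tag{8}$$

*The density.* Let $y_i=Y_i/\sqrt{s_i}$, with one phase rotated to make the correlation positive. Set $m=U_1+U_2$ and
$$\mathbf n=(2\,{\rm Re}\,y_1y_2^*,\ 2\,{\rm Im}\,y_1y_2^*,\ U_1-U_2)/m .$$
For independent outputs, $m$ has density $me^{-m}$, and $\mathbf n$ is independent of $m$ with the uniform law $\nu$ on the unit sphere. Multiplying by the Gaussian likelihood ratio, the density for correlation $r$ with respect to $dm\,d\nu$ is
$$\frac{m}{1-r^2}\exp\Big(-\frac m{1+r}-\frac{mr(1-n_1)}{1-r^2}\Big). \tag{9}$$
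Under $\nu$, the coordinate $n_1$ is uniform on $[-1,1]$. Write $m=L+\lambda+u$. Then $V-\lambda\le u$, with equality when $m(1+|n_3|)\le2L$.

*Part (i).* We claim that for $0\le\lambda\le(1-v/4)L$,
$$\Psi(\lambda)\asymp\frac{1-e^{-2Lr}}{2r}\exp\frac{Lr-\lambda}{1+r}. \tag{10}$$
For the upper bound, replace $(V-\lambda)^+$ by $u^+$. For $u\ge0$, the $\nu$-average of $\exp(-mr(1-n_1)/(1-r^2))$ is at most $(1-e^{-2Lr})/(2Lr)$. Integrating (9) over $u$ gives the bound.

For the lower bound, fix $\delta>0$ with $(2-v/4)(1+\sqrt{2\delta})<2$. Keep only the region $1\le u\le2$, $n_1\ge1-\delta$. There $|n_3|\le\sqrt{2\delta}$, so $V-\lambda=u$, and $m\asymp L$. The angular integral is
$$\frac12\int_0^\delta e^{-mrt/(1-r^2)}dt\asymp\min\Big(1,\frac1{Lr}\Big)\asymp\frac{1-e^{-2Lr}}{2Lr}.$$
This proves (10).

Let $\chi=(1-e^{-2Lr})/(2r^3)$, so that $\Lambda(r)=Lr+\ln\chi$. The right side of (10) equals
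$$r^2\,\chi^{r/(1+r)}\exp\frac{\Lambda(r)-\lambda}{1+r}.$$
Since $1/3\le\chi\le r^{-3}$, we have $\chi^{r/(1+r)}\asymp1$. The right side of (10) is at least $e^{-L}/3$, so the term $e^{-B/L}$ in (8) is negligible. As $\zeta$ is bounded, (i) follows.

*Part (ii).* Take any sequence with $Lr\to x\in(0,\infty)$ and $0\le\lambda\le5\ln L$. By (9),
$$\frac{e^\lambda\Psi(\lambda)}{L}=\int_0^\infty\!\!\int (V-\lambda)^+\frac{m}{L(1-r^2)}\exp\Big(-u+m\frac{rn_1-r^2}{1-r^2}\Big)d\nu\,du .$$
For $|n_3|<1$ the integrand tends to $ue^{-u}e^{xn_1}$. It is dominated by a constant times $u(2+u)e^{-u/2}$. So the integral tends to $\sinh(x)/x$, which means $\Psi(\lambda)\sim r^2e^{\Lambda(r)-\lambda}$. By compactness this is uniform when $Lr$ stays in a compact subset of $(0,\infty)$. Now (8) gives (ii). $\square$

## Appendix III

This appendix bounds the capacity from both sides in terms of $J$.

**Lemma 3**: Fix $c\in(0,1)$, and let $\ln L\le\lambda\le(1-v/2)L$. Suppose that two positions have correlation $r\ge e^{-L}$, and that $J(\lambda)\le cr^2$ when $s_1=s_2=S$. Then
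$$C-C_{\rm iid}\ge\rho e^{-B(\lambda+o(1))}.$$

**Proof**: Let $\theta=\theta_\lambda e^{-B/L}$ and $w=\theta p^2$. Then $1/\theta\le e^{-B}$ and $\theta p\le e^{-B}$, so $p^2\le w\le p$. Give each position the on-off input of Lemma 1, coupled so that both are on with probability $w$. Expanding into entropies gives
$$I(X_1,X_2;Y_1,Y_2)=2C_{\rm iid}+I(Y_1;Y_2|X_1,X_2)-I(Y_1;Y_2). \tag{11}$$
The conditional term equals $-w\ln(1-\tilde r^2)\ge(1-o(1))wr^2$.

To bound $I(Y_1;Y_2)$, let $\gamma(y_1,y_2)$ be the output density when both inputs are on. Put
$$\Gamma=\frac{\gamma(y_1,y_2)}{\gamma_S(y_1)\gamma_S(y_2)},\qquad f_i=f(y_i),\qquad a_i=\frac{\gamma_1(y_i)}{q(y_i)}\le2 .$$
The joint output density divided by $q(y_1)q(y_2)$ is $1+g+\xi$, where
$$g=\theta f_1f_2\Gamma,\qquad \xi=(w-p^2)\Big(a_1a_2-\frac{a_1f_2+f_1a_2}{p}\Big)-f_1f_2 .$$
Since $E_qf^2\le p$, we have $E_{q\otimes q}\,\xi^2=O(w^2/p+p^2)=O(we^{-B})$.

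Now $I(Y_1;Y_2)=E_{q\otimes q}\,\psi(g+\xi)$, where $\psi(t)=(1+t)\ln(1+t)-t$. This function satisfies $\psi(t)\le t^2$ for $t>-1$ and $\psi(t)\le t\ln(1+t)$ for $t\ge0$. Considering separately $|\xi|\le g/L$ and $|\xi|>g/L$, we get
$$\psi(g+\xi)\le(1+1/L)^2g\ln(1+g)+(L+1)^2\xi^2 .$$
Moreover,
$$E_{q\otimes q}\,g\ln(1+g)=wE_\gamma\ln(1+g)\le wJ(\lambda)+wE_\gamma(\ln\Gamma-B/L)^+ .$$
The last expectation is $O(e^{-B/(2L)})$, because $\ln\Gamma\le U_1+U_2+\ln(1/v)$ and each $U_i$ is unit exponential. Since $r\ge e^{-L}$, it follows that $I(Y_1;Y_2)\le(c+o(1))wr^2$.

Thus (11) exceeds $2C_{\rm iid}$ by at least $(1-c)wr^2/2$. As $w=\rho e^{-B\lambda-B/L}/(S-1)^2$, this amount is $\rho e^{-B(\lambda+o(1))}$.

In a block channel, use one such pair and independent on-off inputs elsewhere. In a stationary channel where the pair has lag $k$, take $N=2k$ and use independent pairs $(i,i+k)$. In both cases (2) proves the lemma. $\square$

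For the converse, a *chain system* is a set $\Pi$ of pairs $(i,j)$, $i<j$, in which each index occurs at most once on the left and at most once on the right. It is a union of increasing paths with no common vertices.

For an input vector $\mathbf x$, put $s_i=1+|x_i|^2$. Let $\mathcal A$ be the set of indices with active $s_i$, and let $K_{\mathcal A}$ be the corresponding principal submatrix of $K$. Let $J_{ij}$ denote $J$ for the positions $i,j$.

**Lemma 4**: Let $\lambda\ge1$, and let weights $\omega_{ij}\in[0,1]$ satisfy $\sum_{j>i}\omega_{ij}\le B$ for each $i$. Suppose that for every input vector there is a chain system $\Pi$ on $\mathcal A$ with
$$-\ln\det K_{\mathcal A}+\sum_{i\in\mathcal A}d(s_i)\le\sum_{(i,j)\in\Pi}\omega_{ij}J_{ij}(\lambda). \tag{12}$$
Then $C-C_{\rm iid}\le2B\rho e^{-B\lambda}$.

**Proof**: Summing over all chain systems on $\{1,\dots,N\}$, including the empty one, define
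$$F(\mathbf y)=\sum_\Pi\prod_{(i,j)\in\Pi}\omega_{ij}\theta_\lambda f(y_i)f(y_j),\qquad Q(\mathbf y)=\frac{F(\mathbf y)}{\Xi}\prod_{i=1}^Nq(y_i),$$
where $\Xi$ is the normalizing constant.

Under the product density, disjoint paths contribute independent factors. Since $f^2\le f$, a path with $k$ edges has mean weight at most $\theta_\lambda^kp^{k+1}\prod\omega_{ij}$. Dropping the disjointness requirement bounds $\Xi$ by the product, over all paths, of one plus the mean weight. Since $B\theta_\lambda p\le Be^{-B\lambda}\le1/2$,
$$\ln\Xi\le Np\sum_{k\ge1}(B\theta_\lambda p)^k\le2NB\rho e^{-B\lambda}. \tag{13}$$

Fix $\mathbf x$, its output law $P_{\mathbf x}$, and the system $\Pi$ in (12). Every subset of $\Pi$ is a chain system, and $1+\omega t\ge(1+t)^\omega$ for $t\ge0$ and $\omega\in[0,1]$. Hence
$$E_{P_{\mathbf x}}\ln F\ge\sum_{(i,j)\in\Pi}\omega_{ij}J_{ij}(\lambda). \tag{14}$$

Next we bound $D(P_{\mathbf x}\|\prod_i\gamma_{s_i})$ by the chain rule, taking the active indices first. By data processing from the gains to the outputs, they contribute at most $-\ln\det K_{\mathcal A}$.

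By (3), the output covariance dominates ${\rm diag}(1+v|x_i|^2)$. So each remaining output has conditional variance at least $1+v(s_i-1)$ given the earlier ones. By Lemma 1(iii), it contributes at most $-d(s_i)$. Combining this with (12) and (14),
$$D\Big(P_{\mathbf x}\Big\|\prod_i\gamma_{s_i}\Big)+\sum_{i=1}^Nd(s_i)\le E_{P_{\mathbf x}}\ln F .$$
Therefore, by (6),
$$\begin{aligned}D(P_{\mathbf x}\|Q)&=D\Big(P_{\mathbf x}\Big\|\prod_i\gamma_{s_i}\Big)+\sum_iD(\gamma_{s_i}\|q)-E_{P_{\mathbf x}}\ln F+\ln\Xi\\&\le NC_{\rm iid}+(1-\eta)\sum_i(|x_i|^2-\rho)+\ln\Xi .\end{aligned}$$
Average over $\mathbf x$, use (5) and (13), and divide by $N$. The resulting bound does not depend on $N$. $\square$

## Appendix IV

We prove Theorem 1. The minimum defining $\Lambda^*$ exists, because the correlations can accumulate only at zero, where $\Lambda$ tends to infinity. We have
$$3\ln L+\varphi(x_*)\le\Lambda^*\le(1-v)L+O(1),\qquad \Lambda(r)\ge\ln(L/r^2). \tag{15}$$
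The upper bound comes from evaluating $\Lambda$ at one fixed nonzero correlation. By (15), the values of $\lambda$ used below lie in the range of Lemma 2(i).

*Lower bound on the capacity.* Let $r$ attain $\Lambda^*$. By (15), $r\ge e^{-L}$. Take $\lambda=\Lambda^*+A$, with a constant $A$ so large that Lemma 2(i) gives $J(\lambda)\le r^2/2$. Lemma 3 gives
$$C-C_{\rm iid}\ge\rho e^{-B(\Lambda^*+O(1))}.$$

*Upper bound on the capacity.* Fix $\epsilon\in(0,1/4)$. Take $\lambda=(1-2\epsilon)\Lambda^*$ and $\omega_{ij}=r_{ij}^\epsilon$. The weights sum to at most $\sigma_\epsilon\le B$ in each row.

The eigenvalues $\mu$ of $K_{\mathcal A}$ have mean one and are at least $v$. Since $\mu-1-\ln\mu\le(\mu-1)^2/\mu$,
$$-\ln\det K_{\mathcal A}\le\frac2v\sum_{i<j,\ i,j\in\mathcal A}r_{ij}^2 .$$

Build $\Pi$ greedily. Choose the most correlated pair in $\mathcal A$, delete its two indices, and repeat until no correlated pair remains. Charge each correlated pair of $\mathcal A$ to the first chosen pair that shares an index with it. That chosen pair has at least as large a correlation. So a chosen pair with correlation $r$ is charged a sum of squares of at most $2\sigma_\epsilon r^{2-\epsilon}$, and
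$$-\ln\det K_{\mathcal A}\le\frac{4\sigma_\epsilon}v\sum_{(i,j)\in\Pi}r_{ij}^{2-\epsilon}. \tag{16}$$

For a chosen pair, $\Lambda(r)-\lambda\ge2\epsilon\Lambda(r)$. Lemma 2(i) and (15) give, for some $c=c(v)>0$,
$$\omega_{ij}J_{ij}(\lambda)\ge c\,r^{2+\epsilon}e^{\epsilon\Lambda(r)}\ge c\,L^\epsilon r^{2-\epsilon}.$$
For large $L$, this bound, (16) and $d\le0$ imply (12). By Lemma 4,
$$C-C_{\rm iid}\le2B\rho e^{-(1-2\epsilon)B\Lambda^*}.$$
Since $\Lambda^*\to\infty$ and $\epsilon$ is arbitrary, the theorem follows. $\square$

## Appendix V

We prove Theorem 2. Let $\alpha$ range over a compact subset of $(0,1)$, and fix one $v$ valid on that set. All estimates below are uniform on it.

The minimizer in $\Phi_\alpha(L)$ satisfies $\alpha x_*\le L\alpha^k\le x_*/\alpha$, so $k\ge1$ for large $L$. Hence $\Phi_\alpha$ is bounded and $\Lambda^*=3\ln L+\Phi_\alpha(L)$. Fix $\delta\in(0,1)$.

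*Lower bound on the capacity.* Take the minimizing $r=\alpha^k$ and $\lambda=\Lambda^*+\delta$. Since $z(S)\to0$, Lemma 2(ii) gives $J(\lambda)\le e^{-\delta/2}r^2$ for $s_1=s_2=S$. By Lemma 3,
$$C(\alpha,\rho)-C_{\rm iid}\ge\rho e^{-B(\Lambda^*+\delta+o(1))}. \tag{17}$$

*Upper bound on the capacity.* Take $\lambda=\Lambda^*-3\delta$ and $\omega_{ij}=\min(1,L^2\alpha^{j-i})$. Then $\sum_{j>i}\omega_{ij}\le L^2/(1-\alpha)\le B$. Let $\Pi$ join consecutive elements of $\mathcal A$. The Markov property gives
$$\det K_{\mathcal A}=\prod_{(i,j)\in\Pi}\big(1-\alpha^{2(j-i)}\big).$$
These are the coefficients in the determinant expansion of [2, Appendix II].

Each index lies in at most two pairs, and $d\le0$. So (12) follows if every pair of $\Pi$, with $r=\alpha^{j-i}$, satisfies
$$\omega_{ij}J_{ij}(\lambda)-\tfrac12\big(d(s_i)+d(s_j)\big)\ge-\ln(1-r^2). \tag{18}$$
The right side is at most $r^2/v$. Since $\Lambda(r)\ge\lambda$ and $\Phi_\alpha$ is bounded, Lemma 2(i) gives a constant $c_1>0$ with
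$$J_{ij}(\lambda)\ge c_1r^2e^{\varphi(Lr)/2}. \tag{19}$$
Choose $R>1$ so that $c_1e^{\varphi(x)/2}\ge1/v$ for $x\notin[1/R,R]$. There are four cases.

1. Suppose $r<L^{-2}$. Then $\omega_{ij}=L^2r$ and $e^{\varphi(Lr)/2}\ge1/(Lr)$. By (19), $\omega_{ij}J_{ij}\ge c_1Lr^2\ge r^2/v$.

2. Suppose $r\ge L^{-2}$ and $Lr\notin[1/R,R]$. Then $\omega_{ij}=1$, and (19) gives $J_{ij}\ge r^2/v$.

3. Suppose $Lr\in[1/R,R]$ and one of $|z(s_i)|,|z(s_j)|$ exceeds $\delta$. By Lemma 1(i) and (ii), the left side of (18) is bounded below by a positive constant. The right side tends to zero.

4. Suppose $Lr\in[1/R,R]$ and $|z(s_i)|,|z(s_j)|\le\delta$. Then $\omega_{ij}=1$, and Lemma 2(ii) gives $J_{ij}\ge r^2e^{\delta-o(1)}$. The right side of (18) is $r^2(1+o(1))$.

Thus (18) holds for all small $\rho$, and Lemma 4 gives
$$C(\alpha,\rho)-C_{\rm iid}\le2B\rho e^{-B(\Lambda^*-3\delta)}. \tag{20}$$
Since $\delta$ is arbitrary, (17) and (20) prove the theorem. $\square$

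## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] X. Yang, "Capacity of fading channels without channel side information," arXiv:1903.12360, 2019.

[3] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[4] V. Sethuraman, L. Wang, B. Hajek, and A. Lapidoth, "Low-SNR capacity of noncoherent fading channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 4, 2009.

[5] T. L. Marzetta and B. M. Hochwald, "Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading," *IEEE Trans. Inf. Theory*, vol. 45, no. 1, 1999.

[6] M. Mushkin and I. Bar-David, "Capacity and coding for the Gilbert–Elliott channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 6, 1989.

[7] W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, "Diversity versus channel knowledge at finite block-length," arXiv:1204.2927, 2012.

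[8] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[9] I. C. Abou-Faycal, M. D. Trott, and S. Shamai, "The capacity of discrete-time memoryless Rayleigh-fading channels," *IEEE Trans. Inf. Theory*, vol. 47, no. 4, 2001.

[10] L. Zheng, D. N. C. Tse, and M. Médard, "Channel coherence in the low-SNR regime," *IEEE Trans. Inf. Theory*, vol. 53, no. 3, 2007.

[11] S. de la Kethulle de Ryhove, N. Marina, and G. E. Øien, "On the capacity and mutual information of memoryless noncoherent Rayleigh-fading channels," arXiv:cs/0605075, 2006.

[12] Z. Rezki, D. Haccoun, and F. Gagnon, "Capacity of the discrete-time non-coherent memoryless Rayleigh fading channels at low SNR," arXiv:0801.0581, 2008.

[13] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.
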